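\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A Short Proof of the Equivalence of the Hazard Rate and Usual
Stochastic Orders for a Class of Parallel Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masoumifard (2019) showed, under several conditions on the baseline
distribution of a scale model, that the hazard rate and usual stochastic
orders between two parallel systems both reduce to an inequality between
geometric means. His result covers a heterogeneous system against a
homogeneous one, and two multiple-outlier systems with nested scale
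parameters. We prove both cases at once by comparing two concave functions
with their secant lines. The proof needs only a positive differentiable
baseline density on $(0,\infty)$ whose reversed hazard rate $\tilde r$ has
$x\tilde r'(x)/\tilde r(x)$ decreasing and $x\tilde r(x)$ bounded near zero.
These conditions follow from the original ones. They hold for the power
generalized Weibull baseline with $q\le1$ and for every generalized gamma
baseline.
\end{abstract}

\section{Introduction}

A parallel system works as long as one of its components does. If the
components have lifetimes $X_1,\dots,X_n$, the system therefore has lifetime
$X_{n:n}=\max_i X_i$, the largest order statistic. For independent
components its distribution function is a product, which makes survival
probabilities easy to compare. Its hazard rate is neither a product nor a sum
over the components, and is harder to handle.

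\subsection{Scale model}

Throughout, $F$ is a distribution function on $(0,\infty)$ with a positive
differentiable density $f$, survival function $\bar F=1-F$ and reversed
hazard rate $\tilde r=f/F$. In the scale model with baseline $F$, the $X_i$
are independent and $X_i$ has distribution function $F(\lambda_ix)$ for some
$\lambda_i>0$. We write $X_i\sim F(\lambda_ix)$.

\subsection{Exponentiated scale model}

More generally, let $X_i\sim F(\lambda_ix)^{\gamma_i}$ be independent, with
exponents $\gamma_i>0$. We put
\[
A=\sum_{i=1}^n\gamma_i,\qquad
\lambda_{wg}=\prod_{i=1}^n\lambda_i^{\gamma_i/A},
\]
and define $\mu_{wg}$ in the same way from scale parameters
$\mu_1,\dots,\mu_n$.

The words increasing and decreasing are used in the weak sense. We write
$X\ge_{st}Y$ if the distribution functions satisfy $F_X\le F_Y$, and
$X\ge_{hr}Y$ if the hazard rates satisfy $r_X\le r_Y$. The second order
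implies the first, because $1-F_X(x)=\exp(-\int_0^xr_X)$; see \citet{SS}. For
positive vectors with increasingly arranged entries,
$\boldsymbol\lambda\stackrel{p}{\succeq}\boldsymbol\mu$ (the $p$-larger
order) means that $\prod_{i\le j}\lambda_i\le\prod_{i\le j}\mu_i$ for every
$j$.

Under assumptions on $F$ recalled in Section~2, \citet{M} obtained two
characterizations. First, if all $\gamma_i\ge1$ and
$Y_i\sim F(\lambda x)^{\gamma_i}$ are independent, then
\begin{equation}\label{first}
\lambda\ge\lambda_{wg}\iff X_{n:n}\ge_{hr}Y_{n:n}\iff X_{n:n}\ge_{st}Y_{n:n}.
\end{equation}
Second, in the scale model, let the first $m$ components of two systems have
parameters $\lambda$ and $\mu$ respectively, and the others $\lambda^*$ and
$\mu^*$, where $\lambda\le\mu\le\mu^*\le\lambda^*$. Then the two parameter
vectors satisfy
\begin{equation}\label{second}
\boldsymbol\lambda\stackrel{p}{\succeq}\boldsymbol\mu
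\iff X_{n:n}\ge_{hr}Y_{n:n}\iff X_{n:n}\ge_{st}Y_{n:n}.
\end{equation}
His proof, which draws on \citet{BZ}, differentiates the hazard rate of the
system in each scale parameter and controls the signs by an auxiliary
inequality in $n$ variables. It then uses a constrained extremum lemma for
\eqref{first}, Schur's criterion for \eqref{second}, and two monotonicity
lemmas for unequal geometric means.

We replace these steps by one observation: his assumption (b) says exactly
that \emph{$x\tilde r(x)$ is a concave function of $-\log F(x)$}. Both
quantities add up over the components of a parallel system. Once the concave
function is replaced by a secant line, the comparison of hazard rates reduces
to the fact that $1/(e^s-1)$ and $s/(e^s-1)$ decrease. This proves
\eqref{first} and \eqref{second} together, under weaker assumptions and for
all positive exponents. We also give short verifications for the two families
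treated by \citet{M}, so no lemma of that paper is used.

The closest earlier idea we know is the use of transform orders for
exponential samples \citep{KX09,KX11,Yu}. There one proves a star ordering,
passes from the usual stochastic order to the dispersive order, and reaches
the hazard rate order through an increasing failure rate property. Our
concavity property plays the role of the star ordering, but it gives the
hazard rate inequality directly. Comparison with a secant line is a classical
device for convex inequalities; see, for example, \citet{KN}.

\section{Preliminaries}

Set
\begin{equation}\label{eta}
u(x)=x\tilde r(x),\qquad
\eta(x)=-\frac{xu'(x)}{u(x)}=u(x)-1-\frac{xf'(x)}{f(x)}.
\end{equation}
We use two conditions on the baseline.
\begin{description}
\item[A-1.] $\eta$ is increasing on $(0,\infty)$; equivalently,
$\log u(e^t)$ is concave in $t\in\mathbb R$.
\item[A-2.] $u$ is bounded near $0$.
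\end{description}
Condition A-1 says that $x\tilde r'(x)/\tilde r(x)$ is decreasing. In that
form it appears among the hypotheses of \citet{KT} for the likelihood ratio
order. The results of this section are proved in the Appendix.

The function $L=-\log F$ is a decreasing bijection of $(0,\infty)$ onto
itself. We may therefore define $\Phi:(0,\infty)\to(0,\infty)$ by
\[
\Phi(L(x))=u(x).
\]

\begin{lemma}\label{concave}
Condition A-1 holds if and only if $\Phi$ is concave. In that case $u$ is
decreasing and $G(t)=\log F(e^t)$ is concave on $\mathbb R$.
\end{lemma}

The next theorem contains both characterizations.

\begin{theorem}\label{main}
Assume A-1 and A-2. Let $X_i\sim F(\lambda_ix)^{\gamma_i}$ and
$Y_i\sim F(\mu_ix)^{\gamma_i}$, $i=1,\dots,n$, be two samples of independent
variables, with all $\gamma_i>0$. Suppose that for some $0<a\le b$,
\begin{equation}\label{nested}
\mu_i\in[a,b]\quad\text{and}\quad\lambda_i\notin(a,b),\qquad i=1,\dots,n.
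\end{equation}
Then the following are equivalent:
\begin{itemize}
\item[(i)] $\mu_{wg}\ge\lambda_{wg}$;
\item[(ii)] $X_{n:n}\ge_{hr}Y_{n:n}$;
\item[(iii)] $X_{n:n}\ge_{st}Y_{n:n}$.
\end{itemize}
\end{theorem}

When $a=b$, condition \eqref{nested} places no restriction on the
$\lambda_i$.

The assumptions of \citet{M} are as follows. The density factors as $f=wh$,
with $w$ and $h$ positive and differentiable, and
\begin{itemize}
\item[(C-1)] $w(xy)=w(x)w(y)$ for $x,y>0$;
\item[(C-2)] $h(\lambda_ix)/h(\lambda_jx)\to1$ as $x\to0$;
\item[(a)] $x\tilde r(x)$ is decreasing;
\item[(b)] $x\bigl(\tilde r(x)-h'(x)/h(x)\bigr)$ is increasing;
\item[(c)] $\bar F(x)\le-w(x)h^2(x)/h'(x)$ for $x>0$.
\end{itemize}
They imply ours.

\begin{lemma}\label{reduce}
Let $f=wh$, with $w,h$ positive and differentiable, and assume (C-1). Then
(b) is equivalent to A-1. Given (b), condition A-2 follows from (c). It also
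follows, without (c), from (C-2) for one pair $\lambda_i\ne\lambda_j$.
\end{lemma}

\begin{remark}
Condition A-2 is used only for (iii)$\Rightarrow$(i), where it cannot be
omitted. The baseline $F(x)=e^{-1/x}$ has $u(x)=1/x$ and satisfies A-1. With
unit exponents, the scale vectors $(1,3)$ and $(3/2,3/2)$ give the same
system lifetime distribution, although their geometric means differ.
\end{remark}

\section{Comparison of heterogeneous and homogeneous samples}

Before \citet{M}, the inequality $X_{n:n}\ge_{hr}Y_{n:n}$ for a homogeneous
second sample with scale parameter $\lambda$ had been proved in several
cases.
\begin{itemize}
\item For exponential components, \citet{DKR} took $\lambda$ to be the
arithmetic mean of the $\lambda_i$, and \citet{KK} lowered it to the
geometric mean.
\item For gamma components with shape at most $1$, \citet{BZ} obtained the
result with the geometric mean.
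\item For generalized exponential components with average exponent at least
$1$, \citet{BHM} obtained it with $\lambda=\lambda_{wg}$.
\end{itemize}
Taking $a=b=\lambda$ in Theorem~\ref{main} gives the general statement. By
Lemma~\ref{reduce}, it contains Lemma~2.1 of \citet{M}.

\begin{theorem}\label{hom}
Assume A-1 and A-2. Let $X_i\sim F(\lambda_ix)^{\gamma_i}$ and
$Y_i\sim F(\lambda x)^{\gamma_i}$, $i=1,\dots,n$, be two samples of
independent variables, with all $\gamma_i>0$. Then \eqref{first} holds.
\end{theorem}

\subsection{Power generalized Weibull distribution}

The law $PGW(p,q,\lambda)$, with $p,q,\lambda>0$, has survival function
$\exp\{1-(1+(\lambda x)^p)^{1/q}\}$.

\begin{lemma}\label{pgw}
For $p>0$ and $0<q\le1$, the baseline $PGW(p,q,1)$ satisfies A-1 and A-2.
\end{lemma}

Together with Theorem~\ref{hom}, this gives Theorem~3.1 of \citet{M}.

\begin{theorem}
Let $p>0$ and $0<q\le1$. For two samples of independent variables
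$X_i\sim PGW(p,q,\lambda_i)$ and $Y_i\sim PGW(p,q,\lambda)$, $i=1,\dots,n$,
the equivalences \eqref{first} hold with
$\lambda_{wg}=(\lambda_1\cdots\lambda_n)^{1/n}$.
\end{theorem}

\subsection{Exponentiated generalized gamma distribution}

For $\alpha,\beta>0$, let $F$ have density
$\alpha x^{\beta-1}e^{-x^\alpha}/\Gamma(\beta/\alpha)$. The laws with
distribution functions $F(\lambda x)$ and $F(\lambda x)^\gamma$ are denoted
by $GG(\alpha,\beta,\lambda)$ and $EGG(\gamma,\alpha,\beta,\lambda)$.
Condition A-1 was checked for $\alpha\ge\beta$ by \citet[Lemma~4.3]{KT} and by
\citet{M}. H\"older's inequality gives it without this restriction.

\begin{lemma}\label{gg}
For all $\alpha,\beta>0$, the baseline $GG(\alpha,\beta,1)$ satisfies A-1 and
A-2.
\end{lemma}

Hence Theorem~3.2 of \citet{M} holds without its hypotheses $\alpha\ge\beta$
and $\gamma_i\ge1$.

\begin{theorem}\label{egg}
Let $\alpha,\beta,\gamma_1,\dots,\gamma_n>0$. For two samples of independent
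variables $X_i\sim EGG(\gamma_i,\alpha,\beta,\lambda_i)$ and
$Y_i\sim EGG(\gamma_i,\alpha,\beta,\lambda)$, $i=1,\dots,n$, the equivalences
\eqref{first} hold.
\end{theorem}

\begin{remark}
Under the assumptions of Theorem~\ref{hom}, the choice $\lambda=\lambda_{wg}$
gives, for $x>0$,
\[
r_{X_{n:n}}(x)\le
\frac{A\lambda_{wg}\,\tilde r(\lambda_{wg}x)}{F(\lambda_{wg}x)^{-A}-1},
\qquad P(X_{n:n}>x)\ge1-F(\lambda_{wg}x)^A .
\]
Neither bound holds for all $x$ if $\lambda_{wg}$ is replaced by a smaller
positive number.
\end{remark}

\begin{example}
Take three gamma components with shape $2$ and rates $1,2,4$. Here
$\bar F(x)=(1+x)e^{-x}$, $w(x)=x$ and $h(x)=e^{-x}$, so (c) fails at every
$x$. Theorem~\ref{egg} still applies. This system dominates a system of three
gamma components with shape $2$ and rate $\lambda$, in either order, exactly
when $\lambda\ge2$.
\end{example}

\section{Comparisons in the multiple-outlier model}

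When both systems are heterogeneous, the $p$-larger order alone does not give
the hazard rate order. The following example is due to \citet{M}.

\begin{example}
Take the baseline $PGW(2,1,1)$, unit exponents,
$\boldsymbol\lambda=(0.1,1,9)$ and $\boldsymbol\mu=(0.1,4,6)$. Then
$\boldsymbol\lambda\stackrel{p}{\succeq}\boldsymbol\mu$, but \eqref{nested}
fails. The survival functions of the two systems are distinct. Both equal $1$
at $0$, and both are asymptotic to $e^{-x^2/100}$ at infinity. Their ratio is
therefore not monotone, and the hazard rates are not ordered.
\end{example}

For two groups of components with nested parameters, hazard rate comparisons
were obtained by \citet{ZB12} for exponential lifetimes and by \citet{ZB15}
for gamma lifetimes. See \citet{HPB} for two-group results with exponentiated
generalized gamma lifetimes. Nested parameters satisfy \eqref{nested}, which
leads to the next theorem. In view of Lemma~\ref{reduce}, it contains
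Lemmas~2.2 and~2.3 and Theorem~4.1 of \citet{M}.

\begin{theorem}\label{outlier}
Assume A-1 and A-2. Let $0<\lambda\le\mu\le\mu^*\le\lambda^*$, $0\le m\le n$,
and
\[
\boldsymbol\lambda=(\underbrace{\lambda,\dots,\lambda}_{m},
\underbrace{\lambda^*,\dots,\lambda^*}_{n-m}),\qquad
\boldsymbol\mu=(\underbrace{\mu,\dots,\mu}_{m},
\underbrace{\mu^*,\dots,\mu^*}_{n-m}).
\]
For two samples of independent variables $X_i\sim F(\lambda_ix)$ and
$Y_i\sim F(\mu_ix)$, the equivalences \eqref{second} hold. In particular,
they hold for the baselines $PGW(p,q,1)$ with $q\le1$ and
$GG(\alpha,\beta,1)$ with any $\alpha,\beta>0$.
\end{theorem}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[\bf Proof of Lemma \ref{concave}]
Since $L'(x)=-u(x)/x<0$, the chain rule gives
\[
\Phi'(L(x))=\frac{u'(x)}{L'(x)}=\eta(x).
\]
As $L$ is decreasing, $\Phi$ is concave exactly when $\eta$ is increasing. A
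positive concave function on $(0,\infty)$ is increasing. In that case
$u=\Phi\circ L$ is decreasing, and so is $G'(t)=u(e^t)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Let $g$ be concave and differentiable on an open interval containing $[y,z]$.
Its \emph{secant over $[y,z]$} is the affine function $\ell$ that agrees with
$g$ at $y$ and $z$, or the tangent at $y$ if $y=z$. By concavity,
\begin{equation}\label{line}
g\ge\ell\ \text{ on }[y,z],\qquad g\le\ell\ \text{ outside }(y,z).
\end{equation}
Fix $x>0$ and put
\[
S=\sum_i\gamma_iL(\lambda_ix),\qquad T=\sum_i\gamma_iL(\mu_ix).
\]
Then $F_{X_{n:n}}(x)=e^{-S}$ and $F_{Y_{n:n}}(x)=e^{-T}$, so (iii) says that
$S\ge T$ for every $x$. Differentiating in $x$ gives
\begin{equation}\label{hazard}
x\,r_{X_{n:n}}(x)=\frac{\sum_i\gamma_i\Phi(L(\lambda_ix))}{e^S-1},\qquad
x\,r_{Y_{n:n}}(x)=\frac{\sum_i\gamma_i\Phi(L(\mu_ix))}{e^T-1}.
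\end{equation}

\medskip\noindent{\bf (i)$\Rightarrow$(iii).}
Let $\ell$ be the secant of $G$ over $[\log(ax),\log(bx)]$. It is increasing
because $G$ is. By \eqref{nested} and \eqref{line},
\[
-S=\sum_i\gamma_iG(\log(\lambda_ix))
\le A\,\ell(\log(\lambda_{wg}x))
\le A\,\ell(\log(\mu_{wg}x))
\le\sum_i\gamma_iG(\log(\mu_ix))=-T.
\]

\medskip\noindent{\bf (iii)$\Rightarrow$(ii).}
Let $s\mapsto c+ds$ be the secant of $\Phi$ over $[L(bx),L(ax)]$. By
\eqref{line} it is positive for all small and all large $s>0$, so
$c,d\ge0$. By \eqref{nested}, this interval contains every $L(\mu_ix)$, and
its interior contains no $L(\lambda_ix)$. Hence \eqref{line} and
\eqref{hazard} give
\[
x\,r_{X_{n:n}}(x)\le\frac{cA+dS}{e^S-1}\le\frac{cA+dT}{e^T-1}
\le x\,r_{Y_{n:n}}(x).
\]
The middle inequality holds because $S\ge T>0$ and both $1/(e^s-1)$ and
$s/(e^s-1)$ decrease on $(0,\infty)$.

\medskip\noindent{\bf (ii)$\Rightarrow$(iii).}
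This is the general implication noted in Section~1.

\medskip\noindent{\bf (iii)$\Rightarrow$(i).}
The function $u$ is positive, decreasing and bounded near $0$, so it has a
limit $\kappa\in(0,\infty)$ at $0$. As $x\to0$,
\[
0\le S-T=\sum_i\gamma_i\int_{\lambda_i}^{\mu_i}u(xv)\,\frac{dv}{v}
\longrightarrow\kappa A\log\frac{\mu_{wg}}{\lambda_{wg}}.\qedhere
\]
\end{proof}

The use of a decreasing $x\tilde r(x)$ to obtain the usual stochastic order
is known from \citet{KFK}, and \citet{M} also proves necessity by letting
$x\to0$. The main simplification is the step (iii)$\Rightarrow$(ii).

\begin{proof}[\bf Proof of Lemma \ref{reduce}]
Differentiating (C-1) in $y$ at $y=1$ gives $xw'(x)/w(x)=w'(1)$. By
\eqref{eta}, the function in (b) is then $\eta(x)+1+w'(1)$, so (b) is
equivalent to A-1.

Now assume (b). Condition (c) forces $h'\le0$. Thus $u$ is at most the
increasing function in (b), and is bounded on $(0,1]$.

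Suppose instead that (C-2) holds for a pair of distinct parameters, so that
$h(\theta x)/h(x)\to1$ for some $\theta\in(0,1)$. By l'H\^opital's rule,
$F(\theta x)/F(x)\to\theta w(\theta)>0$ as $x\to0$. Since $u$ is decreasing
by Lemma~\ref{concave},
\[
u(x)\log\frac1\theta\le\int_{\theta x}^xu(v)\,\frac{dv}{v}
=\log\frac{F(x)}{F(\theta x)},
\]
and the right side is bounded near $0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{pgw}]
Use the increasing change of variable $z=(1+x^p)^{1/q}-1$, and put
\[
\rho(z)=1+z-(1+z)^{1-q},\qquad
k(z)=\frac1{1-e^{-z}}=\frac12+\frac12\coth\frac z2 .
\]
Then $F(x)=1-e^{-z}$ and $x\,dz/dx=(p/q)\rho(z)$, so
\[
u(x)=\frac pq\,\frac{\rho(z)}{e^z-1},\qquad
\eta(x)=\frac pq\bigl(\rho(z)k(z)-\rho'(z)\bigr).
\]
Since $0\le\rho(z)\le z$, we have $u\le p/q$, which gives A-2.

The inequalities $\tanh y\le y\le\sinh y$ for $y>0$ give $k\ge1/2+1/z$ and
$k'\ge-1/z^2$. Also
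\[
\rho'(z)=1-(1-q)(1+z)^{-q}\ \ge\ q\ \ge\ q(1-q)(1+z)^{-q-1}=\rho''(z).
\]
As $\rho(0)=0$ and $\rho''$ is decreasing,
$z\rho'(z)-\rho(z)=\int_0^zv\rho''(v)\,dv\ge z^2\rho''(z)/2$. Therefore
\[
(\rho k-\rho')'\ \ge\ \frac{\rho'}2+\frac{z\rho'-\rho}{z^2}-\rho''
\ \ge\ \frac{\rho'-\rho''}2\ \ge\ 0,
\]
which gives A-1.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{gg}]
From $F(x)=x\int_0^1f(xv)\,dv$ we get the representation, also used by
\citet{M},
\[
\frac1{u(e^t)}=\int_0^1v^{\beta-1}\exp\{(1-v^\alpha)e^{\alpha t}\}\,dv .
\]
For each $v$ the integrand is log-convex in $t$. By H\"older's inequality so
is the integral, which gives A-1. The integral is at least $1/\beta$, which
gives A-2.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{outlier}]
The products $P_j=\prod_{i\le j}(\lambda_i/\mu_i)$ start from $P_0=1$,
decrease up to $j=m$ and increase afterwards. So all of them are at most $1$
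if and only if $P_n\le1$. In other words,
$\boldsymbol\lambda\stackrel{p}{\succeq}\boldsymbol\mu$ if and only if
$\lambda_{wg}\le\mu_{wg}$, where all $\gamma_i=1$. Now apply
Theorem~\ref{main} with $[a,b]=[\mu,\mu^*]$. The last assertion follows from
Lemmas~\ref{pgw} and~\ref{gg}.
\end{proof}

\end{document}
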